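\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Kr}{\mathcal{K}_\rho}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Convergence or Overload: A Sharp Grid-Strength Threshold for Voltage-Limited Reactive Power Sharing in Lossy Droop-Controlled Microgrids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inverter-based resources (IBRs) in an islanded ac network should share reactive power without leaving their voltage limits. We give a model-free distributed controller that respects the limits at all times. We analyze it on the nonlinear quasi-static power flow with constant-impedance loads, for any topology and any R/X ratios, assuming a common per-unit frequency droop and undirected, delay-free communication. The analysis rests on the grid strength $\kappa$, the sum of the two smallest eigenvalues of the normalized susceptance matrix. With first-order droop and $\kappa>2$, the following holds for all positive gains and all initial angles and admissible voltages. Either some IBR exceeds its rating at arbitrarily late times, or the network converges to a synchronous state in which the IBRs that are off their voltage limits share exactly. Above a slightly larger constant, about $2.01$ for $\pm5\%$ limits, this state is unique up to a common factor, and all IBRs share exactly whenever the limits and ratings allow it. The constant $2$ cannot be lowered, and no voltage controller confined to a $\pm5\%$ band can remove the overload alternative. With virtual inertia, the dichotomy holds under a stronger explicit condition, which we do not claim to be sharp.
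\end{abstract}

\begin{IEEEkeywords}
Distributed control, grid strength, inverter-based resources, large-signal stability, lossy networks, reactive power sharing.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{I}{slanded} networks of inverter-based resources (IBRs) must divide their load among units with little overload capability. Frequency droop divides the active load. Dividing the reactive load requires voltage differences between the units, and grid codes cap these differences. The two requirements therefore compete \cite{Porco2015}.

The conflict is hardest to analyze in distribution-level networks. Their lines are resistive, with R/X ratios that vary from line to line. Angles and voltages are then strongly coupled, and the energy functions of lossless networks no longer apply. Voltage limits add a nonsmooth element to this coupled system.

\subsection{Literature Review and Research Gaps}
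Consensus-based reactive power sharing without voltage limits is analyzed in \cite{Schiffer2016} for dominantly inductive networks. The Lyapunov analysis in \cite{DePersis2018} includes the angle--voltage coupling, for lossless lines or a uniform R/X ratio. The small-signal certificates in \cite{Niehues2024} have the same restriction on the lines. Chang and Zhang \cite{Chang2016} allow mixed R/X ratios. They compute gains from model-based bilinear matrix inequalities and obtain convergence from some nonempty set of initial states, along which the voltage constraints are never violated.

The closest work, and our starting point, is that of Abdolmaleki, Simpson-Porco, and Bergna-Diaz \cite{Source}. In their architecture, each IBR has a saturating integrator that tracks a distributed estimate of the mean utilization. The voltages stay within limits, and only saturated units drop out of the sharing. Their stability theorem uses a linearized power flow, neglects the inertia, separates timescales, and assumes that a linear matrix inequality (LMI) is feasible. A damping term in their integrator leaves a sharing error.

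Large-signal results for related controllers have since been obtained in dc microgrids \cite{Skaga2026}. For ac networks, \cite{Khatana2026} proves invariance and input-to-state bounds on a model with inductive lines and angle-independent reactive power. The projected gradient controller of \cite{Gada2026} uses line data and is validated by simulation.

To our knowledge, three questions remain open for lossy, nonlinear ac networks with hard voltage limits. Which networks allow the architecture to work? What happens far from equilibrium? Can the controller get stuck at the limits although exact sharing is possible? The last failure is one that \cite{Source} points out in earlier schemes.

\subsection{Contributions}
We answer these questions in terms of a grid strength $\kappa$ that does not involve the gains or the operating point. Let $\rho$ bound the apparent power of each IBR relative to its rating, and let $\nu$ be the largest ratio of a unit's upper to lower voltage limit.

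\textbf{\textit{C1)}} With first-order droop and $\kappa>2\rho$, every closed-loop solution whose loading is eventually at most $\rho$ converges (Theorem~\ref{thm:global}). No assumption is made on the initial angles, the topology, the R/X ratios, or the size of the positive gains. Virtual inertia is covered under a stronger explicit condition.

\textbf{\textit{C2)}} If $\kappa>(\nu+\nu^{-1})\rho$, there is at most one steady state with loading at most $\rho$, up to a common factor. It shares exactly whenever any state within the voltage limits and this loading bound does (Theorem~\ref{thm:unique}). We also give an eigenvalue test for local exponential convergence that includes the inertia (Theorem~\ref{thm:local}).

\textbf{\textit{C3)}} The constant $2$ is optimal, and the loading hypothesis cannot be dropped in arbitrarily strong networks (Propositions~\ref{prop:sharp} and~\ref{prop:ring}). With first-order droop, the five-bus microgrid of \cite{Source} meets our conditions for $\rho=1$ and all resistive-inductive loads.

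As in \cite{Source}, the network is quasi-static with constant-impedance loads, and communication is undirected and free of delay.

Several of our tools are borrowed. Monotonicity of the power flow in logarithmic coordinates is studied in \cite{Dvijotham2015}, and the complex form of its differential underlies the notion of complex frequency \cite{Milano2022,He2022}. A short-circuit ratio serves as a passivity index in \cite{He2024}, in voltage--current coordinates and with an infinite bus. We also use Krasovskii- and Popov-type arguments \cite{Khalil}. The new ingredients are Lemmas~\ref{lem:two} and~\ref{lem:jac}, in which the conductances cancel and the loading takes the place of any assumption on the angles.

Section~\ref{sec:model} gives the model and Section~\ref{sec:ctrl} the controller. Section~\ref{sec:analysis} contains the analysis, Section~\ref{sec:cases} three analytical case studies, and Section~\ref{sec:concl} the conclusion.

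\section{System Modeling, Power Sharing Definition, and Grid Strength}\label{sec:model}
\subsection{Inverter-Based Network}
There are $n\ge2$ IBRs with ratings $S_i>0$, in per unit such that $\sum_iS_i=1$. Products, quotients, and functions of vectors are taken entrywise. For $u,v\in\mathbb{C}^n$ we write
\[
[u]=\sum_iS_iu_i,\qquad u^\perp=u-[u]\one,\qquad \ip{u}{v}=\re[\bar uv],\qquad \|u\|^2=\ip{u}{u}.
\]
IBR $i$ has voltage $E_i=V_ie^{\jj\theta_i}$. We put $x=\ln V$ and call $z=x+\jj\theta$ the \emph{state}. The Kron-reduced admittance matrix, loads included, is $G+\jj B$ with $G$ and $B$ real and symmetric. With $p_i=P_i/S_i$ and $q_i=Q_i/S_i$, the power flow equations are
\begin{equation}\label{eq:pf}
\sigma_i(z):=q_i+\jj p_i=S_i^{-1}\bar E_i\big((-B+\jj G)E\big)_i .
\end{equation}
They are homogeneous:
\begin{equation}\label{eq:hom}
\sigma(z+c\one)=e^{2\re c}\sigma(z),\qquad c\in\mathbb{C}.
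\end{equation}
The primary frequency control is
\begin{equation}\label{eq:droop}
\dot\theta_i=\omega_{\rm nom}+\Omega_i,\qquad \tau\dot\Omega_i=-\Omega_i-mp_i,
\end{equation}
with $m>0$. The case $\tau=0$ is first-order droop, and $\tau>0$ is virtual inertia.

\subsection{Power Sharing and Operating Points}
Limits $0<V_i^{\min}<V_i^{\max}$ are given, and $\nu=\max_iV_i^{\max}/V_i^{\min}$. A state is \emph{admissible} if its voltages lie within the limits. Its \emph{loading} is $\max_i|\sigma_i|$. For $\rho>0$, let $\Kr$ be the set of admissible states with loading at most $\rho$. Thus $\mathcal{K}_1$ consists of the states that respect both the voltage limits and the ratings.

\begin{definition}
A state \emph{shares exactly} if $\sigma^\perp=0$. An admissible state is an \emph{operating point} if $p^\perp=0$ and, for all $i$,
\begin{equation}\label{eq:op}
q_i>[q]\ \Rightarrow\ V_i=V_i^{\min},\qquad q_i<[q]\ \Rightarrow\ V_i=V_i^{\max}.
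\end{equation}
Two states have the same \emph{profile} if their voltage vectors $E$ are complex multiples of each other.
\end{definition}

Every admissible state that shares exactly is an operating point. At any other operating point, $q^\perp$ takes both signs. One unit is then at its upper limit and another at its lower limit, so no other voltage level with that profile is admissible.

\subsection{Grid Strength}
Let $D_V=\diag(V_i/\sqrt{S_i})$, $\mathcal{B}_V=-D_VBD_V$, and $\mathcal{G}_V=D_VGD_V$. Let $\mu_1\le\mu_2$ denote the two smallest eigenvalues of a Hermitian matrix.

\begin{definition}
With $V$ ranging over the admissible voltages and $\varepsilon\ge0$, set
\[
\kappa(\varepsilon)=\min_V\,(\mu_1+\mu_2)\big(\mathcal{B}_V-\varepsilon\mathcal{G}_V^2\big),\qquad g=\max_V\|\mathcal{G}_V\|_2 .
\]
The \emph{grid strength} is $\kappa=\kappa(0)$.
\end{definition}

The function $\kappa(\varepsilon)$ is continuous and satisfies $\kappa(\varepsilon)\ge\kappa-2\varepsilon g^2$. If $-B\succeq0$, as in every resistive-inductive network, the Courant--Fischer theorem shows that the minimum defining $\kappa$ is attained at $V^{\min}$. One eigenvalue computation then suffices.

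The sum $\mu_1+\mu_2$ enters through Ky Fan's principle \cite{Fan1949}: the compression of a Hermitian matrix to any two-dimensional subspace has trace at least $\mu_1+\mu_2$.

\section{Proposed Controller}\label{sec:ctrl}
We keep the two-layer architecture of \cite{Source} and change each layer.

\subsection{Projected Integral Regulation}
With gains $k_i>0$ and a setpoint $\lambda_i$, IBR $i$ applies
\begin{equation}\label{eq:int}
\dot x_i=\Pi_i\big(x_i,\,k_i(\lambda_i-q_i)\big).
\end{equation}
Here $\Pi_i(x_i,u)=0$ if $V_i=V_i^{\max}$ and $u>0$, or if $V_i=V_i^{\min}$ and $u<0$. Otherwise $\Pi_i(x_i,u)=u$. Admissible states remain admissible, and no leakage is needed. For admissible $x_i,x_i'$,
\begin{equation}\label{eq:P1}
(x_i-x_i')\,\Pi_i(x_i,u)\le(x_i-x_i')\,u,\qquad \Pi_i(x_i,u)^2=u\,\Pi_i(x_i,u).
\end{equation}
Adding two copies of the first relation gives
\begin{equation}\label{eq:P2}
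(x_i-x_i')\big(\Pi_i(x_i,u)-\Pi_i(x_i',u')\big)\le(x_i-x_i')(u-u').
\end{equation}
We write $k_{\max}=\max_ik_i$ and $K=\max\{m,k_{\max}\}$.

\subsection{Distributed Computation of the Setpoint $\lambda_i$}
The IBRs communicate over a connected undirected graph, and $l\sim i$ means that $l$ and $i$ are neighbors. They run
\begin{equation}\label{eq:est}
\lambda_i=q_i+\zeta_i,\qquad S_i\dot\zeta_i=\sum_{l\sim i}w_{il}(\lambda_l-\lambda_i),\qquad \dot w_{il}=\alpha(\lambda_i-\lambda_l)^2,
\end{equation}
with $\alpha\ge0$, $w_{il}(0)=w_{li}(0)>0$, and $[\zeta(0)]=0$, for instance $\zeta(0)=0$. This is dynamic average consensus \cite{Kia2019} with adaptive edge weights in the manner of \cite{DeLellis2009,Li2013}. It tracks the rating-weighted mean $[q]$, whereas \cite{Source} uses the unweighted mean.

From now on we work in the rotating frame in which $[\theta]$ is constant. Put $\omega=\Omega^\perp$ and $e=\lambda-[q]\one$. Since $[\zeta]$ is conserved, $[e]=0$. The closed loop is \eqref{eq:est} together with
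\begin{equation}\label{eq:cl}
\dot\theta=\omega,\qquad \tau\dot\omega=-\omega-mp^\perp,\qquad \dot x=\Pi\big(x,\,k(e-q^\perp)\big).
\end{equation}
Its steady states are the operating points, with $\omega=e=0$.

A locally Lipschitz vector field projected onto a closed convex polyhedron has unique absolutely continuous local solutions \cite{Nagurney}. All differential relations below hold almost everywhere. The letters $C$ and $c$ denote positive constants, unless they are defined otherwise.

\begin{lemma}[Setpoint Tracking]\label{lem:est}
Solutions exist for all $t\ge0$. If $\alpha>0$, then $e(t)\to0$, and for every $A>0$ there is a nonincreasing function $\Gamma_A(t)\ge0$ such that
\begin{equation}\label{eq:estA}
\frac{d}{dt}\Big(\tfrac12\|e\|^2+\Gamma_A\Big)\le-\frac A2\|e\|^2+\frac CA\|\dot z\|^2,
\end{equation}
with $C$ independent of $A$. For any $\alpha\ge0$, \eqref{eq:estA} holds with $\Gamma_A=0$ if all initial weights exceed a threshold that depends on $A$.
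\end{lemma}
\begin{proof}
On admissible states, $\sigma$ and its differential are bounded. Hence $\omega$ is bounded, $\|\dot q\|\le C\|\dot z\|$, and $\|\dot z\|\le C(1+\|e\|)$. By \eqref{eq:est},
\[
\frac{d}{dt}\tfrac12\|e\|^2=-\sum_{\rm edges}w_{il}(e_i-e_l)^2+\ip{e}{\dot q},
\]
which excludes finite escape.

By connectivity there is $\ell>0$ with $\sum_{\rm edges}(e_i-e_l)^2\ge\ell\|e\|^2$ whenever $[e]=0$. For $\alpha>0$, let $\Gamma_A=\frac1{2\alpha}\sum_{\rm edges}\max\{A/\ell-w_{il},0\}^2$. Adding $\dot\Gamma_A$ replaces each $w_{il}$ above by $\max\{w_{il},A/\ell\}$. Young's inequality then gives \eqref{eq:estA}. If all $w_{il}(0)\ge A/\ell$, no correction is needed.

For large $A$, \eqref{eq:estA} gives $\frac{d}{dt}\frac12\|e\|^2\le-\frac A4\|e\|^2+C/A-\dot\Gamma_A$. The last term is integrable, so $\limsup\|e\|^2\le4C/A^2$. Now let $A\to\infty$.
\end{proof}

\section{Steady State, Stability Analysis, and Gain Selection}\label{sec:analysis}
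\subsection{Steady State and its Properties}
Let $z$ and $z'$ be admissible states, and mark quantities at $z'$ by a prime. Put $\xi=x-x'$, $r=e^\xi$, and $\phi=\theta-\theta'-\phi_0\one$, where $\phi_0$ is chosen so that $R=[e^{\jj\phi}]$ is real and nonnegative. Define
\[
y=1-R\cos\phi,\qquad \eta=R\sin\phi,\qquad X=[r][1/r]-1.
\]
Then $X\ge0$, $[\eta]=0$, and $\nu^{-1}\le r\le\nu$. Since $R\le1$,
\begin{equation}\label{eq:eta}
\eta^2\le1-R^2\cos^2\phi\le2y .
\end{equation}
The quantity
\begin{equation}\label{eq:D}
\DD=X+[y]=[r][1/r]-R^2=\sum_{i,l}S_iS_l\big(\cosh(\xi_i-\xi_l)-\cos(\phi_i-\phi_l)\big)
\end{equation}
is nonnegative, and it vanishes exactly when the two profiles agree.

\begin{lemma}[Two-State Inequality]\label{lem:two}
For any two admissible states, $\kappa\DD\le T+T'$, where
\[
T=\big[(qy+p\eta-q^\perp)/r\big],\qquad T'=\big[(q'y-p'\eta-q'^\perp)\,r\big].
\]
\end{lemma}
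\begin{proof}
If $\DD=0$, then $r$ is constant and $y=\eta=0$, so $T=T'=0$. Let $\DD>0$, and rotate $E$ so that $\phi_0=0$. The voltages $W=\sqrt{VV'}$ are admissible. In the standard inner product, the vectors $u=D_W^{-1}E$ and $u'=D_W^{-1}E'$ satisfy
\[
u^*u=[r],\qquad u'^*u'=[1/r],\qquad u'^*u=R.
\]
Their Gram determinant is therefore $\DD$. By \eqref{eq:pf}, $u^*\mathcal{B}_Wu=[q]$ and $u'^*\mathcal{B}_Wu'=[q']$. Because $E'^*GE+E^*GE'$ is real,
\begin{align*}
2\re\,u'^*\mathcal{B}_Wu&=\re\big(E'^*(-B+\jj G)E+E^*(-B+\jj G)E'\big)\\
&=\re\big[\sigma e^{\jj\phi}/r+\sigma'e^{-\jj\phi}r\big].
\end{align*}
The trace of the compression of $\mathcal{B}_W$ to the span of $u$ and $u'$ is thus
\[
\frac{[q][1/r]+[q'][r]-R\re\big[\sigma e^{\jj\phi}/r+\sigma'e^{-\jj\phi}r\big]}{\DD}=\frac{T+T'}{\DD}.
\]
By Ky Fan's principle, it is at least $\kappa$.
\end{proof}

\begin{theorem}[Uniqueness and Exact Sharing Whenever Possible]\label{thm:unique}
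Let $\kappa>(\nu+\nu^{-1})\rho$. Then all operating points in $\Kr$ have the same profile. If some state in $\Kr$ shares exactly, then every operating point in $\Kr$ shares exactly.
\end{theorem}
\begin{proof}
Let $z,z'\in\Kr$ be operating points. By \eqref{eq:op}, $q_i^\perp>0$ implies $r_i\le1$, and $q_i^\perp<0$ implies $r_i\ge1$. Hence $-[q^\perp/r]=[q^\perp(1-1/r)]\le0$.

Put $d=1-r/[r]$. Since $p$ is constant and $[\eta]=0$, we have $[p\eta/r]=[p\eta d/r]$. By Cauchy--Schwarz and \eqref{eq:eta}, entrywise,
\[
qy+p\eta d\le\rho\sqrt{y^2+2yd^2}\le\rho\,(y+d^2).
\]
Moreover, $[d^2/r]=X/[r]\le X[1/r]$. Therefore $T\le\rho[(y+X)/r]$, and by symmetry $T'\le\rho[(y+X)r]$. Lemma~\ref{lem:two} gives $\kappa\DD\le(\nu+\nu^{-1})\rho\,\DD$, so $\DD=0$.

For the last claim, an exactly sharing state in $\Kr$ is an operating point. By \eqref{eq:hom}, exact sharing depends only on the profile.
\end{proof}

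\subsection{Stability Analysis}
At a state $z$, define the operators
\[
(Hv)_i=-S_i^{-1}\bar E_i\big(B(Ev)\big)_i,\qquad (Nv)_i=S_i^{-1}\bar E_i\big(G(Ev)\big)_i .
\]
The isometry $v\mapsto(\sqrt{S_i}\,e^{\jj\theta_i}v_i)_i$ carries them to $\mathcal{B}_V$ and $\mathcal{G}_V$. They are therefore self-adjoint, and $\|N\|\le g$ at admissible states. The differential of \eqref{eq:pf} is the real-linear map
\begin{equation}\label{eq:J}
Jv=Hv+\sigma\bar v+\jj Nv .
\end{equation}
With respect to $\ip{\cdot}{\cdot}$, the first two terms are symmetric and the last is skew.

\begin{lemma}[Monotonicity Below Overload]\label{lem:jac}
If $z\in\Kr$, $[v]=0$, and $\varepsilon\ge0$, then
\[
\ip{v}{Jv}\ge\big(\kappa(\varepsilon)-2\rho\big)\|v\|^2+\varepsilon\|Nv\|^2 .
\]
\end{lemma}
\begin{proof}
Let $\|v\|=1$. Ky Fan's principle for $H-\varepsilon N^2$ and the orthonormal pair $\one,v$ gives
\[
\ip{v}{Hv}-\varepsilon\|Nv\|^2\ge\kappa(\varepsilon)-\ip{\one}{H\one}=\kappa(\varepsilon)-[q]\ge\kappa(\varepsilon)-\rho .
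\]
Finally, $|\ip{v}{\sigma\bar v}|\le\rho$ and $\ip{v}{\jj Nv}=0$.
\end{proof}

We also need a velocity identity. Put $\VV=[\dot x^2/k]+\|\omega\|^2/m$, so that $\|\dot z\|^2\le K\VV$. By \eqref{eq:P1} and \eqref{eq:cl},
\begin{equation}\label{eq:vel}
\VV+\frac{d}{dt}\frac{\tau\|\omega\|^2}{2m}=\ip{\dot x}{e}-\ip{\dot z}{\sigma^\perp}.
\end{equation}

\subsubsection{\textbf{Local Stability}}
The first result also applies to fixed weights, that is, to $\alpha=0$.

\begin{theorem}[Local Exponential Convergence]\label{thm:local}
Let $\alpha\ge0$, let $z^\star\in\Kr$ be an operating point, and let $\kappa(\tau K)>2\rho$. There is $w^\star$ such that, if all $w_{il}(0)\ge w^\star$, the point $(z,\omega,e)=(z^\star,0,0)$ is Lyapunov stable. Every solution that starts near it converges exponentially to an operating point with the same profile.
\end{theorem}
\begin{proof}
Choose $\varepsilon>\tau K$ with $\gamma=\kappa(\varepsilon)-2\rho>0$, and then $h$ with $2\tau<h<2\varepsilon/K$. Write $\delta=z-z^\star=\xi+\jj\phi$, rotating $z^\star$ so that $[\phi]=0$. Evaluate $J$, $N$, and $f=q^\perp$ at $z^\star$. By \eqref{eq:op}, $\ip{\xi}{f}\ge0$. By \eqref{eq:hom} and Taylor's theorem, for small $\delta$,
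\begin{equation}\label{eq:taylor}
\sigma(z)^\perp=e^{2[\xi]}f+(J\delta^\perp)^\perp+\mathcal{R},\qquad [\mathcal{R}]=0,\qquad \|\mathcal{R}\|\le C\|\delta\|\,\|\delta^\perp\| .
\end{equation}
Put $\Phi=e^{2[\xi]}\ip{\xi}{f}\ge0$ and $U=U_1+hU_2$, where
\[
U_1=\tfrac12[\xi^2/k]+\frac{\|\phi\|^2+2\tau\ip{\phi}{\omega}}{2m},\qquad
U_2=\frac{\tau\|\omega\|^2}{2m}+\Phi+\tfrac12\ip{\delta^\perp}{J\delta^\perp}.
\]
By Lemma~\ref{lem:jac} and $h>2\tau$, we have $U\ge c(\|\delta\|^2+\tau\|\omega\|^2)$. Relations \eqref{eq:P1} and \eqref{eq:J}--\eqref{eq:taylor} give
\begin{align*}
\dot U_1&\le-\Phi-\ip{\delta^\perp}{J\delta^\perp}+\tau\VV+\ip{\delta^\perp}{e-\mathcal{R}},\\
\dot U_2&=-\VV+2[\dot x]\Phi-\ip{\dot z^\perp}{\jj N\delta^\perp}+\ip{\dot z}{e-\mathcal{R}}.
\end{align*}
We apply Lemma~\ref{lem:jac} together with the bounds
\[
h\|\dot z\|\,\|N\delta^\perp\|\le\varepsilon\|N\delta^\perp\|^2+\frac{h^2}{4\varepsilon}\|\dot z\|^2,\qquad 2h[\dot x]\le\tfrac12+2h^2\|\dot z\|^2,\qquad \Phi\le C\|\delta\| .
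\]
The result is
\begin{align*}
\dot U\le{}&-\gamma\|\delta^\perp\|^2-\tfrac12\Phi-\Big(\frac h{2K}-\frac{h^2}{4\varepsilon}\Big)\|\dot z\|^2\\
&+\|e\|\big(\|\delta^\perp\|+h\|\dot z\|\big)+C\|\delta\|\big(\|\delta^\perp\|^2+\|\dot z\|^2\big).
\end{align*}
The coefficient $h/(2K)-h^2/(4\varepsilon)$ is positive. Add \eqref{eq:estA} with $A$ large. There is then $\delta_0>0$ such that, whenever $\|\delta\|\le\delta_0$,
\begin{equation}\label{eq:lyap}
\frac{d}{dt}\Big(U+\tfrac12\|e\|^2+\Gamma_A\Big)\le-c\,\mathcal{W},\qquad
\mathcal{W}=\|\delta^\perp\|^2+\Phi+\|\dot z\|^2+\|e\|^2 .
\end{equation}
Choose $w^\star$ so that $\Gamma_A=0$. Stability follows.

For the rate, fix $t$ and let $s$ be the number closest to $[\xi(t)]$ for which $z^\star+s\one$ is admissible. Since $z(t)$ is admissible, $|[\xi(t)]-s|\le\max_i|\xi_i^\perp(t)|$. If $f\ne0$, then $s=0$. If $f=0$, then $z^\star+s\one$ is an operating point near $z^\star$, at which $J$ and $N$ are multiplied by $e^{2s}$.

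In both cases \eqref{eq:lyap} holds around $z^\star+s\one$, with the same $\mathcal{W}$ and with constants uniform in small $s$. The corresponding $U+\frac12\|e\|^2$ is at most $C\mathcal{W}(t)$ at time $t$. Hence $\int_t^\infty\mathcal{W}\le C\mathcal{W}(t)$, so this integral decays exponentially. So do $\int_t^{t+1}\|\dot z\|$ and $\int_t^{t+1}\|\delta^\perp\|$. Thus $z$ converges exponentially to an admissible state with the profile of $z^\star$, which is an operating point. Exponential decay of $\omega$ and $e$ follows from \eqref{eq:cl} and \eqref{eq:estA}.
\end{proof}

\subsubsection{\textbf{Global Behavior}}
In the main theorem, the initial angles, frequencies, admissible voltages, and positive weights are arbitrary.

\begin{theorem}[Convergence or Overload]\label{thm:global}
Let $\alpha>0$, and assume one of the following:
\begin{enumerate}
\item[(a)] $\tau=0$ and $\kappa>2\rho$;
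\item[(b)] $\tau>0$, $\ \tau k_{\max}\rho<1$, and
$\displaystyle\ \kappa>2\nu^3\rho+\frac{8\nu^8\,\tau Kg^2}{(1-\tau k_{\max}\rho)^2}$.
\end{enumerate}
Then every solution with $\limsup_{t\to\infty}\max_i|\sigma_i|\le\rho$ converges to an operating point in $\Kr$. The frequencies synchronize, $e\to0$, and the weights have finite limits.

Suppose also that $\kappa>(\nu+\nu^{-1})\rho$, which is automatic in case (b). Then all these solutions reach the same profile, and they share exactly in the limit if and only if some state in $\Kr$ shares exactly.
\end{theorem}
\begin{proof}
Conditions (a) and (b) are strict. For the convergence claim we may therefore increase $\rho$ slightly and assume $z(t)\in\Kr$ for all large $t$.

\emph{Step 1: Limit solutions.} By Lemma~\ref{lem:est}, $e\to0$, so $(z,\omega)$ is Lipschitz in time. Shift the solution along any sequence of times tending to infinity, and reduce the angles modulo $2\pi$. A subsequence converges locally uniformly on $\mathbb{R}$. By \eqref{eq:P2}, solutions of \eqref{eq:int} depend continuously on their initial value and input. The limit thus solves \eqref{eq:cl} with $e=0$, and it stays in $\Kr$. We show that some such limit is at rest on an interval. For case (b) this is done in the Appendix.

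\emph{Step 2: Case (a).} Take any limit solution and put $a=e^{2[x]}$, which is bounded above and away from zero. By \eqref{eq:hom},
\[
F(z):=\sigma(z)^\perp/a=\sigma(z^\perp)^\perp,\qquad DF(z)v=(Jv^\perp)^\perp/a .
\]
The projection is positively homogeneous in its input. In the time $s=\int a\,dt$, the velocity $v=dz/ds$ therefore satisfies
\[
\re v=\Pi(x,-k\re F),\qquad \im v=-m\im F .
\]
Let $|u|_\ast^2=[(\re u)^2/k]+\|\im u\|^2/m$, and let $\Delta$ denote the increment from $s$ to $s+h$. By \eqref{eq:P2},
\[
\frac{d}{ds}\tfrac12|\Delta z|_\ast^2\le-\ip{\Delta z}{\Delta F}.
\]
Integrate between two points $s_1<s_2$ at which $z$ is differentiable, divide by $h^2$, and let $h\to0$. Dominated convergence and Lemma~\ref{lem:jac} give
\begin{equation}\label{eq:kras}
\tfrac12|v(s_2)|_\ast^2-\tfrac12|v(s_1)|_\ast^2\le-(\kappa-2\rho)\int_{s_1}^{s_2}\frac{\|v^\perp\|^2}{a}\,ds .
\end{equation}

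Each $\re v_i$ equals $0$ or $-k_i\re F_i$, and $[F]=0$. These numbers cannot all be positive or all be negative, so $|[\re v]|\le\max_i|v_i^\perp|$. Also $[\im v]=0$. Hence $|v|_\ast\le C\|v^\perp\|$. By \eqref{eq:kras}, $|v|_\ast$ is nonincreasing, and
\[
c\,(s_2-s_1)\,|v(s_2)|_\ast^2\le|v(s_1)|_\ast^2 .
\]
The right-hand side is bounded. Letting $s_1\to-\infty$ shows that $v=0$.

\emph{Step 3: Capture.} A limit solution at rest is an operating point $z^\star\in\Kr$. The actual solution $(z,\omega,e)$ thus approaches $(z^\star,0,0)$ along a sequence of times tending to infinity. In both cases $\kappa(\tau K)\ge\kappa-2\tau Kg^2>2\rho$, so \eqref{eq:lyap} holds near $z^\star$ for some $A$. The function
\[
U+\tfrac12\|e\|^2+\Gamma_A(t)-\Gamma_A(\infty)
\]
dominates $c(\|\delta\|^2+\tau\|\omega\|^2)$ and tends to zero along that sequence. It is nonincreasing while $\|\delta\|\le\delta_0$. The solution therefore eventually stays in this neighborhood, and the function tends to zero. Hence $z\to z^\star$ and $\omega\to0$. By \eqref{eq:lyap}, $\|e\|^2$ is integrable, so the weights converge.

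The limit obeys the original loading bound, and the remaining claims follow from Theorem~\ref{thm:unique}.
\end{proof}

In particular, with $\tau=0$, any sustained oscillation or pole slipping has $\limsup_{t\to\infty}\max_i|\sigma_i|\ge\kappa/2$.

\subsection{Guidance on Parameter Selection}
\begin{enumerate}
\item $(m,k_i,\alpha)$: With first-order droop, Theorem~\ref{thm:global} allows all positive values. The timescale separation assumed in \cite{Source} is replaced by the adaptation of the weights.

\item $\tau$: In both stability theorems, inertia costs grid strength only through the conductances. Some such cost is unavoidable. Take two equal, unloaded IBRs joined by one line, with $e=0$ and $m=k_1=k_2=K$. At equal voltages, $J$ acts on the differential mode as multiplication by some $b+\jj g_0$ with $b>0$. The characteristic polynomial is $(s+Kb)(\tau s^2+s+Kb)+K^2g_0^2$. It is unstable when $\tau K(g_0^2-b^2)>2b$.

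\item \emph{The LMI of \cite{Source}:} Suppose that the ratings are equal, $\kappa>2\rho$, and the linearization point lies in $\Kr$ and shares exactly. Then that LMI is feasible for every damping $\beta>0$. In the notation of \cite{Source}, take $\mathcal{D}_v=\diag(S_i/(V_i^\star V_i))$, and let $\mathcal{P}_\theta$ represent $\|\theta^\perp\|^2/m$. Since $J\one=2\sigma$ is a constant vector, the quadratic form of the LMI is $-\ip{\delta^\perp}{J\delta^\perp}-\beta\tilde V^\top\mathcal{D}_v\tilde V$, with $\tilde V=V\re\delta$. Lemma~\ref{lem:jac} makes it negative definite.
\end{enumerate}

\section{Case Studies}\label{sec:cases}
\subsection{Case Study 1: A Five-Bus Microgrid with Arbitrary Resistive-Inductive Loads}
Consider the low-voltage system of \cite[Table~I]{Source}. Five IBRs with ratings $(1.1,0.6,0.8,0.75,1.3)$, in units of $100$~kVA, feed a five-bus ring through output connectors. We keep these units here, since $\kappa$ does not depend on the power base. Reading $220$~V as the phase voltage gives a base impedance of $1.452~\Omega$.

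A branch with resistance $r$, reactance $x$, and voltage drop $\Delta U$ absorbs the reactive power $|\Delta U|^2/\chi$, where $\chi=(r^2+x^2)/x$. Let $Q_c$ and $Q_r$ be the totals for the connectors and the ring. For resistive-inductive loads, $-E^*BE\ge Q_c+Q_r$. Let $U_i$ be the ring voltages. The tabulated data give
\[
\sum_iS_i|E_i-U_i|^2\le C_1Q_c,\qquad C_1=\max_iS_i\chi_i<0.292~\Omega .
\]

On the ring, $\chi\le0.4713~\Omega$. Bound the ratings above by the masses $(1.3,0.8,0.8,0.8,1.3)$. By reflection symmetry, the nonzero generalized eigenvalues of the unit five-cycle with these masses are the roots of
\[
4.16s^2-20s+20\qquad\text{and}\qquad 3.328s^2-19.2s+20 .
\]
All of them exceed $1.364$. Hence $\min_c\sum_iS_i|U_i-c|^2\le C_2Q_r$ with $C_2<0.346~\Omega$. The triangle and Cauchy--Schwarz inequalities give
\[
\min_c\sum_iS_i|E_i-c|^2\le(C_1+C_2)(-E^*BE).
\]
Since $\mu_1\ge0$, the Courant--Fischer theorem yields, for $\pm5\%$ limits,
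\[
\kappa\ge\frac{0.95^2\times1.452}{0.638}>2.05>\nu+\nu^{-1}\approx2.01 .
\]
Theorems~\ref{thm:unique} and~\ref{thm:global}(a) thus apply with $\rho=1$, for all resistive-inductive loads and all positive gains.

\subsection{Case Study 2: Sharpness of the Threshold}
\begin{proposition}\label{prop:sharp}
Fix $\rho>0$, $\nu>1$, $c<2$, and any gains and $\tau\ge0$. There is a passive two-IBR network with $\kappa>c\rho$ that has no operating point, but has a solution that stays in $\Kr$. There is another such network with two operating points of different profiles in $\Kr$, one of them unstable.
\end{proposition}
\begin{proof}
Take equal ratings and limits $[1,\nu]$. On the base of one unit, place an inductive load $b_0$ at each IBR, a conductance $g_0$ at IBR~1, and a lossless tie $b$ between them. Then $\kappa=2b_0+2b$ and
\[
q_i=b_0V_i^2+b\,(V_i^2-V_1V_2\cos\theta_{12}),\qquad p_1-p_2=g_0V_1^2+2bV_1V_2\sin\theta_{12},
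\]
where $\theta_{12}=\theta_1-\theta_2$. Start from $V_1=V_2=1$ and $\zeta=0$. Then $q_1=q_2$ at every angle, so the voltage controller stays at rest. The loading is at most $b_0+3b+g_0$.

Take $g_0\in\{0,3\nu b\}$ and $b_0=\rho-3(1+\nu)b$, with $b$ so small that $b_0>0$ and $\kappa>c\rho$. If $g_0=3\nu b$, then $p_1>p_2$ at every admissible state, so there is no operating point. If $g_0=0$, then $\theta_{12}=0$ and $\theta_{12}=\pi$ are operating points. The second is unstable, because $\tau\ddot\theta_{12}+\dot\theta_{12}=-2mb\sin\theta_{12}$.
\end{proof}

The constant $2$ in Theorems~\ref{thm:local} and~\ref{thm:global}(a) is therefore optimal. The best constant in Theorem~\ref{thm:unique} lies between $2$ and $\nu+\nu^{-1}$.

\subsection{Case Study 3: The Overload Alternative Is Unavoidable}
Rings of oscillators have stable twisted states \cite{Wiley2006}. The next result shows that the twist survives any voltage control confined to the usual band.

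\begin{proposition}\label{prop:ring}
Let $16$ equal, unloaded IBRs with $\tau=0$ form a ring of identical lossless lines of susceptance $b$. There is a nonempty open set of initial angles from which the loading stays above $cb$, for every measurable voltage signal with values in $[0.95,1.05]^{16}$. Here $c>0$ is an absolute constant.
\end{proposition}
\begin{proof}
Write $\theta_i=i\pi/8+\varphi_i$ with $\sum_i\varphi_i=0$. Put $d_i=\varphi_{i+1}-\varphi_i$, with cyclic indices, and let $|\cdot|$ be the Euclidean norm. Then
\[
\frac{d}{dt}\tfrac12|\varphi|^2=-mb\sum_iV_iV_{i+1}\,d_i\sin(\pi/8+d_i).
\]
Let $L=3\pi/8$ and $s_0=\sin(\pi/8)$. If $|\varphi|\le L/\sqrt2$, then $|d_i|\le L$, and so
\[
d_i\big(\sin(\pi/8+d_i)-s_0\big)\ge(1-s_0)\,d_i^2/L .
\]
Also $\sum_id_i=0$ and $|V_iV_{i+1}-1.0025|\le0.1$. The sum in the derivative is therefore at least
\[
|d|\,\big(0.9025\,(1-s_0)\,|d|/L-0.4s_0\big).
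\]
On the cycle, $|d|\ge2\sin(\pi/16)|\varphi|$. At $|\varphi|=L/\sqrt2$ the second factor thus exceeds $0.1536-0.1531>0$. Hence the ball $|\varphi|<L/\sqrt2$ is invariant.

Inside the ball, some line has an angle difference in $[\pi/8,\pi/2]$. Consequently $[q]=\frac b{16}\sum_i|E_i-E_{i+1}|^2\ge cb$.
\end{proof}

In this ring, $\kappa$ is proportional to $b$, and the flat state shares exactly with zero loading. No grid strength, however large, therefore guarantees almost global convergence to a state within the ratings when droop is combined with these voltage limits.

\section{Conclusion}\label{sec:concl}
For quasi-static lossy networks with impedance loads and first-order droop, a grid strength above twice the loading leaves two outcomes for the proposed controller: convergence or recurring overload. The constant is optimal, and the second outcome cannot be excluded. Marginally above the same threshold, the controller finds exact sharing whenever the limits allow it, unless it overloads. We have not determined the sharp global threshold with inertia. Constant-power loads, line dynamics, and communication delays are outside our model.

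\appendix[Existence of a Resting Limit in Case (b)]
We compare the solution with itself at two independent times, in the spirit of Kruzhkov's doubling of variables \cite{Kruzhkov}. Use the notation of Lemma~\ref{lem:two} with $z=z(t)$ and $z'=z(t')$, both in $\Kr$. Put $a=e^{2[x]}$ and $a'=e^{2[x']}$. Any two values of $a$ have ratio at most $\nu^2$.

Let $\EE$ be the limit of the average over $(t,t')\in[t_0,2t_0]^2$. It is taken along a sequence $t_0\to\infty$ for which the finitely many bounded averages below converge. Terms that are $O(\|e\|)$ average to zero, and so do $t$-derivatives of bounded functions.

\emph{Step 1: A bound on $T+T'$.} Put $r_0=e^{[\xi]}=\sqrt{a/a'}$, $b=e^{-\xi^\perp}$, and $\psi=b-1-\ln b\ge0$. Let $M=[q^\perp\xi]+[p\eta]$. Since $r_0/r=b=1-\xi^\perp+\psi$,
\[
r_0T=M+[q][\psi]+\big[q(by-\psi)+p\eta(b-1)\big].
\]
Let $b_+=\max\{b,1/b\}\le\nu^2$. We have
\[
(b-1)^2\le2\max\{1,b\}\,\psi\le(b+b_+)\psi .
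\]
With \eqref{eq:eta}, this gives $(by-\psi)^2+\eta^2(b-1)^2\le(b_+y+\psi)^2$. By Cauchy--Schwarz,
\[
r_0T\le M+\rho\big(\nu^2[y]+2[\psi]\big).
\]
Exchanging the two states defines $M'$ and $\psi'$ and bounds $T'/r_0$ in the same way. Now $X=(1+[\psi])(1+[\psi'])-1\ge[\psi]+[\psi']$, and $\nu^{-1}\le r_0\le\nu$. Lemma~\ref{lem:two} therefore yields
\begin{equation}\label{eq:A1}
(\kappa-2\nu^3\rho)\sqrt{aa'}\,\DD\le a'M+aM' .
\end{equation}

\emph{Step 2: Distance is bounded by velocity.} Fix $t'$. By \eqref{eq:P1},
\[
[q^\perp\xi]\le[\xi e]-\partial_t\tfrac12[\xi^2/k].
\]
Let $\Theta=\frac12\sum_{i,l}S_iS_l(1-\cos(\phi_i-\phi_l))$. Since $\eta_i=\sum_lS_l\sin(\phi_i-\phi_l)$, we have $\partial_t\Theta=[\eta\omega]$ and $\partial_t^2\Theta\le[\eta\dot\omega]+\|\omega\|^2$. With $[\eta]=0$ and \eqref{eq:cl},
\[
m[p\eta]\le\tau\|\omega\|^2-\partial_t(\Theta+\tau\partial_t\Theta).
\]
The factor $a'$ does not depend on $t$, so $\EE(a'M)\le\tau\,\EE(a'\VV)$. By symmetry, $\EE(aM')=\EE(a'M)$. From \eqref{eq:A1},
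\begin{equation}\label{eq:A2}
(\kappa-2\nu^3\rho)\,\EE\DD\le2\nu^2\tau\,\EE\VV .
\end{equation}

\emph{Step 3: Velocity is bounded by distance.} Divide \eqref{eq:vel} by $a$. Since $\dot a=2[\dot x]a$ and $|[\dot x]|\le k_{\max}(\rho+\|e\|)$,
\begin{equation}\label{eq:A3}
(1-\tau k_{\max}\rho)\,\EE(\VV/a)\le-\EE\big(\ip{\dot z^\perp}{\sigma}/a\big).
\end{equation}
Put $\hat E=e^{z^\perp}$ and $u=e^{z^\perp-z'^\perp}$, and let $N'$ be the operator $N$ at $z'$. By \eqref{eq:pf} and \eqref{eq:hom},
\[
\ip{\dot z^\perp}{\sigma}/a=-\tfrac12\partial_t(\hat E^*B\hat E)+\ip{\dot u}{\jj N'u}/a' .
\]
Splitting $u=[u]\one+u^\perp$ gives
\[
\ip{\dot u}{\jj N'u}=\partial_t\ip{u}{\jj[u]N'\one}+\ip{\dot u}{\jj N'u^\perp}-\ip{u}{\jj[\dot u]N'\one}.
\]
We have $\dot u=u\dot z^\perp$, $[\dot u]=[u^\perp\dot z^\perp]$, and $|u_i|^2\le\nu^2a'/a$. By \eqref{eq:D},
\[
\|u^\perp\|^2=\tfrac12\sum_{i,l}S_iS_l|u_i-u_l|^2\le\nu^2(a'/a)\,\DD .
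\]
Each of the last two terms in the splitting thus has modulus at most $\nu^2g(a'/a)\|\dot z\|\sqrt{\DD}$. The right-hand side of \eqref{eq:A3} is therefore at most $2\nu^2g\sqrt K\,\EE(\sqrt{\VV\DD}/a)$. Cauchy--Schwarz and the bound on the ratios of $a$ give
\begin{equation}\label{eq:A4}
\EE\VV\le\frac{4\nu^6Kg^2}{(1-\tau k_{\max}\rho)^2}\,\EE\DD .
\end{equation}

Under condition (b), \eqref{eq:A2} and \eqref{eq:A4} force $\EE\DD=\EE\VV=0$. There are thus unit time intervals, tending to infinity, over which $\int\VV\to0$. A limit solution taken along them has $\dot x=0$ and $\omega=0$ on $[0,1]$, as required.\hfill$\square$

\end{document}
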